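\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\by}{\mathbf{y}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{algo}{\textit{Algorithm}}

\title{A worst-case computational threshold\\ for the complete mixed meta-model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A costly regression function in a mixed model can be replaced by a Gaussian
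process emulator built on $n_D$ solver runs. Keeping the whole covariance of the
emulator gives the complete mixed meta-model of Barbillon, Barth\'el\'emy and
Samson, who left open the construction of an efficient sampler for it. We show
that no such sampler exists in general unless $\mathsf{NP}=\mathsf{RP}$, and we
find the design size at which the obstruction appears.

Take $d$ Gaussian random effects, a fixed noise level, bounded data and emulator
means, boundedly many observations per individual, and one Mat\'ern emulator of
smoothness $\nu$ per measurement time. The number of distinct times may grow, and
each time is shared by at most $\Delta$ individuals. With a suitable design of
$C\Delta^{d/(2\nu+d)}$ points, the original MCMC scheme with population
proposals mixes in polynomial time. With any design of at most
$c\Delta^{d/(2\nu+d)}$ points, three tasks are hard in the worst case: the
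simulation step, the approximation of the average log-likelihood, and the
location of its maximizer in a suitable compact set. Two observations per
individual suffice. The simulation step remains hard for data drawn from the
exact mixed model with a worst-case regression function. For a fixed design and
$\Delta$ large enough, this holds even if the emulator is arbitrarily accurate,
and also for the Gaussian kernel when $d\ge2$.
\end{abstract}

\section{Introduction}

Non-linear mixed models are commonly fitted with the SAEM-MCMC algorithm
\citep{KL05}, which simulates the individual parameters given the data at every
iteration. This is expensive when the regression function comes from a numerical
solver. \citet{BBS} therefore replace the solver by a Gaussian process
conditioned on a design of $n_D$ runs. Their \emph{simple} mixed meta-model keeps
the mean of this process, their \emph{intermediate} one adds its variance, and
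their \emph{complete} one keeps its whole covariance. They bound the error on
each likelihood in terms of the covering distance of the design. \citet{Gre18}
later proposed to enlarge the design along the iterations.

Only the complete model expresses that all the individuals suffer from the same
emulation error. It is also the only one that \citet{BBS} set aside, because it
ran more slowly than the solver it was meant to replace. They suspect that their
Markov chain mixes poorly, and they call for samplers adapted to dependent
individuals. The model is a Gaussian process latent variable model \citep{Law05}.
Samplers exist for models of this family \citep{Gadd18} and for posteriors that
propagate the error of a surrogate \citep{RDH26}. Mixing bounds are known for
hierarchical models whose groups are independent given a parameter of fixed
dimension \citep{AZ24}. We know of no earlier complexity lower bound for the
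complete mixed meta-model.

\medskip
Our aim is to determine how far the algorithm of \citet{BBS} can be improved.
Let $\Delta$ be the largest number of individuals served by one emulator. For
Mat\'ern emulators built time by time, and bounded data, the answer changes at
\begin{equation}\label{eq:threshold}
n_D\asymp\Delta^{d/(2\nu+d)} .
\end{equation}
Above this size, and with a good design, the original chain is already
polynomial. Below it, whatever the design, no algorithm is polynomial on all
instances unless $\mathsf{NP}=\mathsf{RP}$. The size \eqref{eq:threshold} is also
the one below which the dependence between individuals starts to inflate the
variance of averages. Thus the worst-case difficulty begins, up to constants,
where there is a reason to prefer the complete model to the intermediate one.

\medskip
The closest lower bounds are those of \citet{SR11} for topic models and of
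\citet{TD19}, who reduce likelihood maximization to posterior sampling by
replicating the data. We also use replication. These works concern adversarial
data, whereas our lower bound for sampling also covers data drawn from the exact
mixed model, and the number of replicates that we need is optimal up to a
constant for bounded data. To generate such data without solving the hard problem
first, we borrow the simulator of the zero-knowledge proof of 3-colourability of
\citet{GMW91}. The underlying difficulty, that of gluing pairwise marginals into
a joint law, goes back to \citet{Pit91}. Transitions of a similar kind are known
for Ising models \citep{EKZ22,GKK24}. Our upper bound uses the method of pairwise
angles between subspaces \citep[see][]{Kas11}; what is specific here is the
estimate of these angles by the $L^2$ error of the emulator.

\medskip
Sections \ref{sec:model} and \ref{sec:meta} describe the models and measure the
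dependence between individuals. Section \ref{sec:upper} treats rich designs.
Section \ref{sec:lower} states the lower bounds and the threshold, and Section
\ref{sec:conclusion} discusses their limits. The Appendix contains the proofs.

\section{Mixed model and notations}\label{sec:model}

Individual $i\in\{1,\dots,N\}$ is observed at $n_i\le J$ distinct times
$\bt_i=(t_{ij})_j$, taken from a finite set $\cT$. The exact mixed model is
\begin{equation}\label{eq:exact}
y_{ij}=f(t_{ij},\psi_i)+\sigma\varepsilon_{ij},\qquad
\varepsilon_{ij}\sim_{iid}\mathcal N(0,1),\qquad
\psi_i\sim_{iid}\rho=\mathcal N(\mu,\Omega),
\end{equation}
with $\psi_i\in\R^d$ independent of the noise and $\Omega$ invertible. We write
$\theta=(\mu,\Omega,\sigma^2)$, $\by_i=(y_{ij})_j$, $\by=(\by_i)_i$ and
$\bpsi=(\psi_i)_i$. The integers $d$ and $J$ are fixed, while $N$ and $\cT$ may
grow. This is the sparse sampling situation, in which each individual is measured
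a few times on an individual schedule.

A solver run at $x\in\R^d$ returns $f(t,x)$ for all $t\in\cT$. The runs are made
beforehand on a design $D\subset\R^d$ of $n_D\ge1$ points, and no further run is
allowed during the estimation.

\section{Complete mixed meta-model}\label{sec:meta}

\subsection{Conditioned Gaussian process}

Let $K$ be a Mat\'ern or a Gaussian correlation kernel on $\R^d$, with
reproducing kernel Hilbert space (RKHS) $\cH_K$ and norm $\|\cdot\|_K$. For the
Mat\'ern kernel of smoothness $\nu$, this is the Sobolev space $H^s(\R^d)$, with
an equivalent norm, where
\[
s=\nu+d/2 .
\]
The function $f$ is modelled by a centred Gaussian process with covariance
$B(t,t')K(x,x')$, where $B$ is a correlation matrix on $\cT$. All covariance
parameters are held fixed, and the process variance is normalized to one. Given
the solver outputs, the process is $F=m_D+r$. Here $m_D(t,\cdot)$ is the kernel
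interpolant of $f(t,\cdot)$, and $r$ is centred with covariance
$B(t,t')C_D(x,x')$, where
\[
C_D(x,x')=K(x,x')-K(x,D)K(D,D)^{-1}K(D,x') .
\]
The RKHS of $C_D$ is $\cH_D=\{g\in\cH_K: g|_D=0\}$.

The complete mixed meta-model is \eqref{eq:exact} with $f$ replaced by one
realization of $F$, common to all the individuals. If $\Pi$ is the law of $F$ and
$\varphi_\sigma$ is the density of $\mathcal N(0,\sigma^2I)$, its likelihood is
\begin{equation}\label{eq:lik}
p_D(\by;\theta)=\int\prod_{i=1}^N\left[\int
\varphi_\sigma\big(\by_i-F(\bt_i,x)\big)\rho(dx)\right]\Pi(dF).
\end{equation}
The \emph{simulation step} of SAEM targets $p_D(\bpsi|\by;\theta)$. The
intermediate model replaces the $r(t_{ij},\psi_i)$ by conditionally independent
Gaussian variables with the same variances.

\subsection{Dependence between the individuals}

Split $\cT$ into \emph{groups} so that $B$ is block diagonal; each group has its
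own independent emulator. An individual \emph{uses} a group if one of its times
lies in it. The \emph{load} $\Delta$ is the largest number of individuals using
one group. With one emulator per time, as in the experiments of \citet{BBS}, we
have $B=I$ and the groups are single times. When time is an input of a single
emulator, $\Delta=N$.

We measure the quality of the design by
\[
\lambda_D=\sup\Big\{\int g^2\,d\rho:\ g\in\cH_D,\ \|g\|_K\le1\Big\}.
\]
This is the largest eigenvalue of $C_D$ on $L^2(\rho)$. It can be much smaller
than the point-wise variance $\sup_xC_D(x,x)$ used by \citet{BBS}. The following
preliminary statement relies on standard estimates from approximation theory.

\begin{proposition}\label{prop:dep}
\begin{enumerate}
\item[(i)] Let $K$ be Mat\'ern. There are $c,C>0$, depending only on $K$ and
$\rho$, such that every design satisfies
$\lambda_D\ge\iint C_D\,d\rho\,d\rho\ge c\,n_D^{-2s/d}$, and such that for every
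$n$ an explicit design $D_n^*$ of at most $n$ points satisfies
$\lambda_{D_n^*}\le Cn^{-2s/d}$.
\item[(ii)] Let $B=I$. If $|h_i|\le1$, the variances of
$N^{-1/2}\sum_ih_i(\by_i)$ in the complete and in the intermediate model differ
by at most $J^2\Delta\lambda_D/\sigma^2$. For the sum of $\Delta$ observations
made at one time, divided by $\sqrt\Delta$, they differ by exactly
$(\Delta-1)\iint C_D\,d\rho\,d\rho$.
\end{enumerate}
\end{proposition}

With a good Mat\'ern design, the effect of the dependence on these variances is
therefore negligible when $n_D\gg\Delta^{d/(2s)}$. With any design, it is
dominant for the second statistic when $n_D\ll\Delta^{d/(2s)}$.

\section{Simulation step for a rich design}\label{sec:upper}

We consider the simulation step of Algorithm 3 of \citet{BBS}, with the
population distribution as proposal.

\begin{algo}\label{algo}
Start from $\bpsi\sim\rho^{\otimes N}$. A sweep visits $i=1,\dots,N$ in turn. At
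individual $i$, it makes $m$ Metropolis--Hastings moves with proposal $\rho$ and
target $p_D(\psi_i|\by,\bpsi_{-i};\theta)$.
\end{algo}

To allow for outlying observations, we weight the individuals. Set
\[
M_i=\sup_x\|\by_i-m_D(\bt_i,x)\|,\qquad
z_i=\exp\Big(-\frac{(M_i+\sqrt{2J})^2}{2\sigma^2}\Big),\qquad
\Delta^*=\max_{\text{groups}}\ \sum_{i\text{ using the group}}\frac1{z_i}.
\]
When $\by$ and $m_D$ are bounded, $\Delta^*$ is of the order of $\Delta$.

\begin{proposition}\label{prop:upper}
Assume that $\beta:=\lambda_D\Delta^*\max(1,J^2/\sigma^2)\le1/4$. Then a sweep of
Algorithm \ref{algo} has norm at most $2\beta+\sum_i(1-z_i)^m$ on the centred
functions of $L^2(p_D(\cdot|\by;\theta))$. If $m\ge\log(4N)/\min_iz_i$, the total
variation distance to the target after $l$ sweeps is at most
$(3/4)^l\prod_iz_i^{-1}$. Moreover, $p_D(\by;\theta)$ can be computed with
relative error $\epsilon$ and probability $1-\epsilon$ in a number of operations
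polynomial in $N$, $n_D$, $\Delta^*$ and $1/\epsilon$.
\end{proposition}

\section{Lower bounds for all algorithms}\label{sec:lower}

\subsection{Computational setting}

Fix $\theta_0=(\mu_0,\Omega_0,\sigma_0^2)$. An algorithm receives the design, the
solver outputs, the times and the observations. It may be randomized. It reads
real inputs digit by digit. A sampler returns a requested number of digits of
$\bpsi$, in a time that may depend polynomially on this number, and total
variation refers to these digits. The kernel parameters, $\theta_0$ and the
design points are rational. A sequence of designs and loads
$(D_l,\Delta_l)_{l\ge1}$ is \emph{admissible} if it can be computed in time
polynomial in $l$ and $\Delta_l$ is polynomially bounded. Constant sequences are
admissible. The hypothesis $\mathsf{NP}\ne\mathsf{RP}$ means that
$\mathsf{NP}$-complete problems have no randomized polynomial-time algorithm; it
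does not matter whether errors are one-sided or two-sided \citep{Ko82}.

Given a constant $M$, we use two classes of inputs, both with $|m_D|\le M$:
\begin{itemize}
\item \emph{bounded data} are arbitrary observations with $|y_{ij}|\le M$;
\item \emph{model data} are drawn from \eqref{eq:exact} at $\theta_0$, for a
function $f$ that agrees with the solver outputs and satisfies $|f|\le M$ and
$f(t,\cdot)\in\cH_K$ for all $t$.
\end{itemize}

\subsection{Hardness of simulation and estimation}

\begin{proposition}\label{prop:hard}
Let $K$ be Mat\'ern, $d\ge1$ and $B=I$. Fix a function $f_0\in\cH_K$ computable
in polynomial time, and a compact set $\Theta_1$ of pairs $(\mu,\Omega)$ that
contains $(\mu_0,\Omega_0)$. There are positive constants $c,C,M,\bar v$ with the
following property. Let $(D_l,\Delta_l)$ be any admissible sequence such that
\[
\Delta_l\ge C\,n_{D_l}^{2s/d}.
\]
Consider the instances with design $D_l$, solver outputs $f_0|_{D_l}$ at every
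time, load at most $\Delta_l$ and at most two observations per individual. Unless
$\mathsf{NP}=\mathsf{RP}$, no algorithm with running time polynomial in $l+N$
performs any of the following tasks on all these instances.
\begin{enumerate}
\item[(a)] For bounded data, sample $p_D(\bpsi|\by;\theta_0)$ with total
variation error at most $1/2$.
\item[(b)] For model data and every $f$, sample $p_D(\bpsi|\by;\theta_0)$ with
total variation error at most $1/2$ on average over $\by$.
\item[(c)] For bounded data, compute $N^{-1}\log p_D(\by;\theta_0)$ within $c$.
\item[(d)] For bounded data, find a point of
$\Theta=\Theta_1\times[\sigma_0^2,\bar v]$ within distance $c$ of a global
maximizer of $p_D(\by;\cdot)$ on $\Theta$.
\end{enumerate}
In (c) and (d), the algorithm may fail with a probability that tends to zero as
$N\to\infty$.
\end{proposition}

Part (d) shows that abandoning SAEM for another optimizer does not help. Part (b)
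shows that the difficulty does not come from data that contradict the mixed
model.

The idea of the proof is as follows. The measurement times are the vertices of a
3-colourable graph, and each individual is measured at the two ends of an edge.
The regression function returns the colour of the vertex, after a permutation of
the three colours selected by $\psi_i$. Each individual thus shows a noisy random
pair of distinct colours, and such data can be simulated without knowing a
colouring. The complete model must explain all the pairs by one function $F$.
Once the load outweighs the prior cost of such a function, a posterior draw
reveals an almost proper colouring.

The functions used in (b) oscillate between the design points, so the emulator
is a poor approximation of them. The next result removes this feature and covers
the Gaussian kernel, at the price of a load that we do not quantify.

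\begin{proposition}\label{prop:fixed}
Let $B=I$. Let $K$ be Mat\'ern with $d\ge1$, or Gaussian with $d\ge2$. For every
design $D$ and every $\epsilon>0$, there is a finite load $\Delta$ such that the
conclusions of Proposition \ref{prop:hard} hold for $f_0=0$ and the constant
sequence $(D,\Delta)$, with constants that may depend on $D$ and $\epsilon$. In
(b), one may restrict to functions with $\max_t\|f(t,\cdot)\|_K\le\epsilon$, for
which $|f-m_D|\le\epsilon$ everywhere.
\end{proposition}

\subsection{The threshold}

\begin{proposition}\label{prop:threshold}
Let $K$ be Mat\'ern, $\theta=\theta_0$, $J\ge2$, and let $M$ be a large enough
constant. Assume $\mathsf{NP}\ne\mathsf{RP}$.
\begin{enumerate}
\item[(i)] Let $B=I$. There are $c,C>0$ such that tasks (a) and (c) can be
performed in polynomial time for the designs $D_n^*$ with
$n\ge C\Delta^{d/(2\nu+d)}$, and cannot for any admissible sequence with
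$n_D\le c\Delta^{d/(2\nu+d)}$.
\item[(ii)] Let $B$ be either the identity or a fixed Mat\'ern correlation
evaluated at times in $[0,1]$, with no restriction on the load. Let $\epsilon>0$.
Tasks (a) and (b) can be performed in polynomial time, for large $N$, for the
designs $D_n^*$ with $n=\lceil N^{d/(2\nu+d)+\epsilon}\rceil$. They cannot for
any sequence of designs $D_N$ computable in polynomial time with
$n_{D_N}\le N^{d/(2\nu+d)-\epsilon}$.
\end{enumerate}
\end{proposition}

\section{Concluding remarks}\label{sec:conclusion}

For Mat\'ern emulators, a better sampler cannot extend the range of design sizes
in which the complete mixed meta-model is polynomial on all instances, except by
a constant factor in the setting of Proposition \ref{prop:threshold}(i). Below
the threshold, a general guarantee requires more solver runs or a different
model. This supports the choice made by \citet{BBS} to work with independent
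individuals.

The lower bounds have a definite scope. They use a growing number of distinct
times, so they do not apply to a study in which everybody is measured at the same
few times. They concern a worst-case regression function, and not one drawn from
the Gaussian process. The covariance parameters are not re-estimated. Finally,
the constants on the two sides are far apart when $\sigma$ is small. It would be
interesting to find the threshold for model data under a uniform bound on
$\|f(t,\cdot)\|_K$; Proposition \ref{prop:fixed} only shows that the critical
load is finite for each design.

\section*{Appendix}

\subsection*{Published results used in the proofs}

\begin{enumerate}
\item[(R1)] There is a rational $\epsilon_0>0$ such that it is
$\mathsf{NP}$-hard to distinguish the 5-regular graphs that are 3-colourable from
those in which every 3-colouring leaves a fraction at least $\epsilon_0$ of the
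edges monochromatic \citep{Pet94,FHKS02}. We call the latter graphs \emph{far}.

\item[(R2)] Let $X$ be Gaussian in a separable Hilbert space, with
Cameron--Martin norm $\|\cdot\|$. For $U$ Lipschitz and G\^ateaux differentiable,
$\Var U(X)\le\E\sup_{\|g\|\le1}|\partial_gU(X)|^2$. Now let $X$ be centred and let
$S,S'$ be closed, convex and symmetric. Then
$\Pr(X\in g+S)\ge e^{-\|g\|^2/2}\Pr(X\in S)$; also
$\Pr(X+X'\in S)\le\Pr(X\in S)$ for $X'$ independent of $X$; and every ball
centred at zero has positive probability \citep{Bog98}. Finally,
$\Pr(X\in S\cap S')\ge\Pr(X\in S)\Pr(X\in S')$ \citep{Roy14}.

\item[(R3)] If $P_A$ denotes orthogonal projection, then for closed subspaces
$A,A'$ of a Hilbert space,
$\|P_AP_{A'}-P_{A\cap A'}\|=
\|P_{A^\perp}P_{A'^\perp}-P_{A^\perp\cap A'^\perp}\|$ \citep{Deu95}.

\item[(R4)] If $s>d/2$ and $g$ vanishes on a regular grid of $L^d$ points in a
unit cube, its $L^2$ norm on this cube is at most $C(1+L)^{-s}\|g\|_{H^s}$
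\citep{ALT07}. For points at mutual distance at least $a\in(0,1]$, the smallest
eigenvalue of a Mat\'ern correlation matrix is at least $ca^{2\nu}$
\citep[Chapter 12]{Wen05}.

\item[(R5)] If $\hat q_k$ is the empirical measure of $k$ independent draws from
a law $q$ on $\R^2$, the quadratic Wasserstein distance satisfies
$\E W_2^2(\hat q_k,q)\le Ck^{-1/2}$, where $C$ depends only on a bound on the
sixth moment of $q$ \citep{FG15}.
\end{enumerate}

\subsection*{Three exchangeable functions}

Set $\alpha=\epsilon_0^2/4$ and, for $\delta>0$,
\[
V(a,a')=\Big(1+2\cos\frac{2\pi(a-a')}{3\delta}\Big)^2\in[0,9].
\]
This function vanishes when $a,a'$ are distinct elements of
$\{\delta,2\delta,3\delta\}$. A \emph{$\delta$-triple} consists of
$g_1,g_2,g_3\in\cH_K$, all equal to $f_0$ on $D$, such that for $\psi\sim\rho$
the vector $(g_1,g_2,g_3)(\psi)$ is exchangeable and
$\E V(g_1(\psi),g_2(\psi))\le\alpha/2$.

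\begin{lemma}\label{lem:triple}
(i) If $K$ is Mat\'ern, every design has a $1$-triple with
$|g_a|\le3+\|f_0\|_K$ and $\|g_a\|_K^2\le Cn_D^{2s/d}$, where $C$ does not depend
on $D$. (ii) If $K$ is Gaussian, $d\ge2$ and $f_0=0$, every design has a
$1$-triple.
\end{lemma}

\begin{proof}
(i) Whitening, followed by the normal distribution function in each coordinate,
is a diffeomorphism from $\R^d$ to $(0,1)^d$ that sends $\rho$ to the uniform
law. We define the functions in these coordinates. Fix a rational $\kappa>0$ so
small that $(1-2\kappa)^d(1-\kappa)^2\ge1-\alpha/18$. Cut $[\kappa,1-\kappa]^d$
into $L^d$ equal open cubes, with $L=\lceil((n_D+5)/\kappa)^{1/d}\rceil$. Discard
the cubes that contain a design point, and at most five others, so that the
number left is a multiple of six. Give each remaining cube $Q$ a permutation
$\tau^Q$ of $(1,2,3)$, using the six permutations equally often.

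Fix smooth functions $\chi,\tilde\chi$ with values in $[0,1]$ and compact support
in the open unit cube, such that $\chi=1$ on a set of volume at least $1-\kappa$
and $\tilde\chi=1$ on the support of $\chi$. Let $\chi_Q,\tilde\chi_Q$ be their
rescaled copies on $Q$, and set
\[
g_a=\sum_Q\tau^Q_a\chi_Q+f_0\Big(1-\sum_Q\tilde\chi_Q\Big).
\]
Then $g_a=f_0$ on $D$. On $\{\chi_Q>0\}$, the vector $(g_1,g_2,g_3)$ equals
$\chi_Q\tau^Q$, and the law of $\chi_Q$ does not depend on $Q$. Outside these
sets, its three coordinates are equal. Hence it is exchangeable. It is a
permutation of $(1,2,3)$ with probability at least $1-\alpha/18$, so
$\E V\le\alpha/2$. The uniform bound follows from $|f_0|\le\|f_0\|_K$.

In the original coordinates, the two sums over $Q$ are supported in a fixed
compact set, and their derivatives of order $j$ are $O(L^j)$. By interpolation
between integer orders, their $H^s$ norms are $O(L^s)$. Since $H^s$ is an algebra
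for $s>d/2$, we get $\|g_a\|_K=O(L^s)=O(n_D^{s/d})$.

(ii) Use whitened coordinates $u$. Let $e_1,e_2,e_3$ be the vertices of an
equilateral triangle centred at the origin. The permutations of these vertices
extend to a group of six orthogonal maps, which preserve $\rho$. Let $\tau_a(u)$
be the rank of $\langle u,e_a\rangle$ among the three scalar products. Let $D'$
be the orbit of $D$, and let
$G_0(u)=e^{-\kappa\|u\|^2}\prod_{x\in D'}\|u-x\|^2$.

For small $\kappa>0$, the product $PG_0$ lies in $\cH_K$ for every polynomial
$P$, because its squared Fourier transform is integrable against the inverse of
the spectral density of $K$. Polynomials are dense in $L^2(G_0^2\,d\rho)$, since
this measure has Gaussian tails. So there is $P$ with rational coefficients such
that $PG_0$ is arbitrarily close to $\tau_1$ in $L^2(\rho)$. Let $g_1$ be the
average of $PG_0$ and its image under the reflection that exchanges $e_2$ and
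$e_3$; this reflection preserves $\tau_1$. Set $g_a=g_1\circ R^{-1}$, where $R$
is any element of the group with $Re_1=e_a$. The group permutes the $g_a$, so
they are exchangeable. They vanish on $D$ and are close to the $\tau_a$ in
$L^2(\rho)$. Finally, $V$ is Lipschitz and $V(\tau_1,\tau_2)=0$ almost surely.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:dep}}

(i) By the reproducing property,
$\iint C_D\,d\rho\,d\rho=\sup_{g\in\cH_D}(\int g\,d\rho)^2/\|g\|_K^2$, which is
at most $\lambda_D$. The function $g=\sum_Q\chi_Q$ of the previous proof gives
the lower bound. To build $D_n^*$, put a regular grid of $L_j^d$ points in each
cube $j+[0,1]^d$, $j\in\mathbb Z^d$, with
$L_j=\lfloor c_1n^{1/d}e^{-\|j\|}\rfloor$. For small $c_1$, there are at most $n$
points; add one if there is none. By (R4),
\[
\lambda_{D_n^*}\le Cn^{-2s/d}\sum_je^{2s\|j\|}\sup_{j+[0,1]^d}\frac{d\rho}{dx},
\]
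and the series converges.

(ii) Each $\by_i$ has the same law in the two models. In the complete model, the
covariance of $h_i(\by_i)$ and $h_j(\by_j)$, for $i\ne j$, is that of
$U_i(r)=\E(h_i(\by_i)|r)$ and $U_j(r)$. The gradient of $h_i*\varphi_\sigma$ is
bounded by $1/\sigma$, so (R2) gives $\Var U_i\le J\lambda_D/\sigma^2$. The
covariance vanishes unless $i$ and $j$ share a time, which happens for at most
$J\Delta$ values of $j$. For two observations at the same time $t$, the
covariance is $\Var\int r(t,x)\rho(dx)=\iint C_D\,d\rho\,d\rho$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:upper}}

\paragraph{Conditioning on some individuals.}
Let $S$ be a set of individuals, and let $\E_S$ be the expectation over $r$ given
$(\by_l,\psi_l)_{l\in S}$, for arbitrary values of the $\psi_l$. Under this law,
$r$ is Gaussian, the groups are independent, and the covariance is dominated by
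the unconditional one. On each group, the mean $\bar r$ minimizes the squared
RKHS norm plus $\sigma^{-2}$ times the residual sum of squares. Comparing with
the zero function, its squared norm is at most
$\sigma^{-2}\sum M_l^2\le2\Delta^*$, where the sum runs over the individuals
using the group. Since $B(t,t)=1$, the map $g\mapsto g(t,\cdot)$ is a contraction
into $\cH_D$. Therefore
\[
\E_S\int r(t,x)^2\rho(dx)\le2\lambda_D\Delta^*+1\le2 .
\]
For $i\notin S$, set
\[
\phi_i(x,r)=\exp\Big(-\frac{\|\by_i-m_D(\bt_i,x)-r(\bt_i,x)\|^2}{2\sigma^2}\Big),
\qquad w_i^S(x)=\E_S\,\phi_i(x,r)\in(0,1].
\]
The inequalities of Jensen and Minkowski give
\begin{equation}\label{eq:z}
\int w_i^S\,d\rho\ge z_i .
\end{equation}

\paragraph{Correlation of two individuals.}
Let $i\ne j$, let $S$ contain all the other individuals, and write $w_i=w_i^S$.
Given $\by$ and $(\psi_l)_{l\in S}$, the pair $(\psi_i,\psi_j)$ has density $W/Z$
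with respect to $\rho\otimes\rho$, where
$W(x,x')=\E_S[\phi_i(x,r)\phi_j(x',r)]$ and $Z$ is the normalizing constant. If
$i$ and $j$ use no common group, this density is a product.

In general, for bounded $u$, let $U(r)=\int u(x)\phi_i(x,r)\rho(dx)$. The
gradient of $\phi_i$ with respect to $r(\bt_i,x)$ has squared norm at most
$\phi_i/\sigma^2$, because $te^{-t/2}\le1$. The Cameron--Martin unit ball of the
conditional law is contained in the unconditional one. For $g$ in this ball, the
Cauchy--Schwarz inequality gives
\[
|\partial_gU(r)|^2\le\frac{J\lambda_D}{\sigma^2}\int u(x)^2\phi_i(x,r)\rho(dx).
\]
Apply (R2) to $U$ and to its analogue for $j$ and a bounded function $v$. This
bounds their covariance:
\begin{equation}\label{eq:cov}
\Big|\iint(u\otimes v)(W-w_i\otimes w_j)\,d\rho\,d\rho\Big|
\le\frac{J\lambda_D}{\sigma^2}
\Big(\int u^2w_i\,d\rho\int v^2w_j\,d\rho\Big)^{1/2}.
\end{equation}
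Suppose that $u(\psi_i)$ and $v(\psi_j)$ have mean zero and variance one under
$W/Z$. Inequality \eqref{eq:z} for $j$ and the set $S\cup\{i\}$, with
$\psi_i=x$, reads $\int W(x,x')\rho(dx')\ge z_jw_i(x)$. Hence
$\int u^2w_i\,d\rho\le Z/z_j$, and likewise $\int v^2w_j\,d\rho\le Z/z_i$.
Now subtract from $u$ its mean under the weight $w_i\,d\rho$. This cancels the
product term in \eqref{eq:cov}, does not increase the right-hand side, and does
not change $\iint(u\otimes v)W$, as $v$ is centred. The conditional maximal
correlation of $\psi_i$ and $\psi_j$ is thus at most
\[
a_{ij}=\frac{J\lambda_D}{\sigma^2\sqrt{z_iz_j}}\,
\mathbf 1\{i\ne j\text{ use a common group}\}.
\]
Each individual uses at most $J$ groups. So, for $x\in\R_+^N$,
\[
\sum_{i,j}a_{ij}x_ix_j\le\frac{J\lambda_D}{\sigma^2}\sum_{\text{groups}}
\Big(\sum_{i\text{ using the group}}\frac{x_i}{\sqrt{z_i}}\Big)^2
\le\beta\|x\|^2 ,
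\]
and the symmetric non-negative matrix $(a_{ij})$ has norm at most $\beta$.

\paragraph{A sweep with exact updates.}
In $L^2(p_D(\cdot|\by;\theta))$, let $P_i$ and $P_{ij}$ be the conditional
expectations given $\bpsi_{-i}$ and $\bpsi_{-ij}$, and let $Q_i=I-P_i$. The
target is equivalent to a product measure. Hence the ranges of $P_i$ and $P_j$
intersect in the range of $P_{ij}$, and only constants are fixed by all the
$P_i$. We have just shown that $\|P_iP_j-P_{ij}\|\le a_{ij}$. By (R3),
$\|Q_iQ_j-R\|\le a_{ij}$, where $R$ projects onto the intersection of the ranges
of $Q_i$ and $Q_j$. For every function $u$ of $\bpsi$, it follows that
\begin{align}
\langle Q_iu,Q_ju\rangle&=\|Ru\|^2+\langle Q_iu,(Q_iQ_j-R)Q_ju\rangle
\ge-a_{ij}\|Q_iu\|\,\|Q_ju\|,\label{eq:angle1}\\
\|Q_iP_ju\|&=\|(Q_i-R)u-(Q_iQ_j-R)Q_ju\|\le\|Q_iu\|+a_{ij}\|Q_ju\|.
\label{eq:angle2}
\end{align}
Let $\mathcal Q=\sum_iQ_i$. Summing \eqref{eq:angle1} gives
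$\mathcal Q^2\succeq(1-\beta)\mathcal Q$. By the spectral theorem,
$\sum_i\|Q_iu\|^2\ge(1-\beta)\|u\|^2$ for every centred $u$.

Let $u_0$ be centred, $u_j=P_ju_{j-1}$ and $x_j=\|Q_ju_{j-1}\|$. Then
$\sum_jx_j^2\le\|u_0\|^2$. Since $Q_iu_i=0$, iterating \eqref{eq:angle2} gives
$\|Q_iu_N\|\le\sum_{j>i}a_{ij}x_j$. Consequently
$(1-\beta)\|u_N\|^2\le\beta^2\|u_0\|^2$, and $\|u_N\|\le2\beta\|u_0\|$.

\paragraph{Metropolis--Hastings moves and likelihood.}
Let $S$ contain everybody but $i$. The full conditional law of $\psi_i$ is
proportional to $w_i^S\,d\rho$. As $w_i^S\le1$, a proposal $x$ is accepted with
probability at least $w_i^S(x)$. By \eqref{eq:z}, the transition kernel dominates
$z_i$ times its invariant law. So $m$ moves are within $(1-z_i)^m$ of $P_i$ in
operator norm, and a telescoping sum gives the first claim. For the stated $m$,
the norm of a sweep is at most $3/4$. By Jensen's inequality,
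$\prod_iz_i\le\E\prod_i\phi_i(\psi_i,r)\le1$ for every $\bpsi$. The initial law
therefore has density at most $\prod_iz_i^{-1}$ with respect to the target, which
gives the second claim.

Finally, with $S=\{1,\dots,i-1\}$,
\[
p_D(\by_i|\by_1,\dots,\by_{i-1};\theta)=(2\pi\sigma^2)^{-n_i/2}\,\E\,w_i^S(\psi_i),
\]
where $\psi_i\sim\rho$ and $(\psi_l)_{l\in S}$ follows its posterior given
$(\by_l)_{l\in S}$. The hypothesis on $\beta$ is inherited by $S$, so this
posterior can be sampled. The variable $w_i^S(\psi_i)$ is an explicit Gaussian
integral, lies in $[0,1]$, and has mean at least $z_i\ge1/\Delta^*$. Each factor
can thus be estimated with relative error $\epsilon/(2N)$ and failure probability
$\epsilon/N$ from polynomially many draws. \hfill$\Box$

\subsection*{From a graph to a data set}

From now on, $\rho=\mathcal N(\mu_0,\Omega_0)$. Take a $\delta$-triple with
$|g_a|\le A_0$ and $\|g_a\|_K\le A$. Let $q$ be the density of
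$(g_1,g_2)(\psi)+\sigma_0\varepsilon$, with $\varepsilon\sim\mathcal N(0,I_2)$,
and let $H=-\int q\log q$.

Take a 5-regular graph with $T$ vertices and edge set $E$. Attach a time $t_v$ to
each vertex $v$, and let $b>0$ be the smallest eigenvalue of $B$ on these times.
For each edge, create $k$ individuals measured at its two ends. There are
$N=5Tk/2$ individuals, and $5k$ of them are measured at each time. Draw the
$\by_i$ independently from $q$. These are the \emph{raw data}. The \emph{clipped
data} are obtained by truncating each coordinate to $[-M_0,M_0]$.

Neither construction uses a colouring. However, if $\mathrm{col}$ is a proper
3-colouring, exchangeability shows that the raw data have exactly the law
\eqref{eq:exact} for
\begin{equation}\label{eq:planted}
f(t_v,\cdot)=g_{\mathrm{col}(v)} .
\end{equation}

For $\xi\in\R^T$, set $\cE(\xi)=|E|^{-1}\sum_{uv\in E}V(\xi_u,\xi_v)$. We
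\emph{round} $\xi$ by giving $v$ the colour
$\lfloor\xi_v/\delta+U\rfloor\bmod3$, with a single $U$ uniform on $[0,1]$. If
$x$ is the distance from $(\xi_u-\xi_v)/\delta$ to $3\mathbb Z$, the edge $uv$ is
monochromatic with probability $(1-x)_+$. Moreover $1-x\le1+2\cos(2\pi x/3)$ on
$[0,1]$. Indeed, the cosine is non-negative on $[0,3/4]$; on $[3/4,1]$, the
right-hand side has slope less than $-1$, and both sides vanish at $1$. Therefore
\begin{equation}\label{eq:round}
\E(\text{fraction of monochromatic edges})\le\sqrt{\cE(\xi)} .
\end{equation}
In particular, $\cE\ge\alpha$ everywhere if the graph is far. We call a path $F$
\emph{good} if $\int\cE\big((F(t_v,x))_v\big)\rho(dx)<\alpha$, and we write
$\ell(\theta)=N^{-1}\log p_D(\by;\theta)$.

\begin{lemma}\label{lem:gap}
There are positive constants $\gamma,M_0,C_0$, depending only on $\delta$, $A_0$,
$K$ and $\theta_0$, such that if $k\ge C_0(1+A^2/b)$, then with probability at
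least $0.9$ the raw and the clipped data both satisfy the following.
\begin{enumerate}
\item[(i)] If the graph is 3-colourable, then $\ell(\theta_0)\ge-H-2\gamma$, and
the posterior probability at $\theta_0$ that $F$ is good is at least
$1-e^{-3\gamma N}$.
\item[(ii)] If the graph is far, then $\ell(\theta)\le-H-5\gamma$ for every
$\theta$ with $\sigma\ge\sigma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $G$ be any law on $\R^T$, with marginal $G_e$ on the edge $e$, and let $e(i)$
be the edge of individual $i$. Define
\[
q_e=G_e*\varphi_{\sigma_0},\quad u_e=-\log(2\pi\sigma_0^2q_e)\ge0,\quad
\cL(G)=\frac1N\sum_iu_{e(i)}(\by_i),\quad
\cK(G)=\frac1{|E|}\sum_e\KL(q\|q_e).
\]
For $\sigma\ge\sigma_0$, let $G_{F,\theta}$ be the law of
$(F(t_v,\psi))_v+(\sigma^2-\sigma_0^2)^{1/2}\varepsilon'$, where
$\psi\sim\mathcal N(\mu,\Omega)$ and $\varepsilon'\sim\mathcal N(0,I_T)$ are
independent. Then \eqref{eq:lik} becomes
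\begin{equation}\label{eq:lik2}
p_D(\by;\theta)=(2\pi\sigma_0^2)^{-N}\int e^{-N\cL(G_{F,\theta})}\,\Pi(dF).
\end{equation}
Set $h=H-\log(2\pi\sigma_0^2)$. It is non-negative, and at most
$1+4A_0^2/\sigma_0^2$ by Jensen's inequality.

\emph{Step 1: an approximation of $\cL$ that is uniform in $G$.} We use a
classical bound on the score of a Gaussian mixture \citep[see][]{JZ09}. Let
$G_e^y$ be the law proportional to $\varphi_{\sigma_0}(y-\xi)G_e(d\xi)$. Then
$\nabla u_e(y)=\sigma_0^{-2}\int(y-\xi)\,dG_e^y$, and
\[
u_e(y)=\int\frac{\|y-\xi\|^2}{2\sigma_0^2}\,dG_e^y+\KL(G_e^y\|G_e)
\ge\frac{\sigma_0^2}2\|\nabla u_e(y)\|^2 .
\]
Hence $\sqrt{u_e}$ is Lipschitz with constant at most $1/\sigma_0$. Let
$\hat q_e$ be the empirical measure of the $k$ observations on $e$, and let
$w^2=|E|^{-1}\sum_eW_2^2(\hat q_e,q)$. We have $\int u_eq=h+\KL(q\|q_e)$.
Applying Minkowski's inequality to optimal couplings, we get
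\begin{equation}\label{eq:unif}
\Big|\sqrt{\cL(G)}-\sqrt{h+\cK(G)}\Big|\le w/\sigma_0\qquad\text{for every }G.
\end{equation}

\emph{Step 2: laws with large $\cE$ fit badly.} With $\omega=2\pi/(3\delta)$, set
\[
\tilde V(a,a')=3+4e^{\omega^2\sigma_0^2}\cos\omega(a-a')
+2e^{4\omega^2\sigma_0^2}\cos2\omega(a-a').
\]
Then $\tilde V*\varphi_{\sigma_0}=V$. If $\int\cE\,dG\ge\alpha$, the average over
the edges of $\int\tilde V(q_e-q)$ is therefore at least $\alpha/2$. The
inequalities of Pinsker and Jensen give
\[
\cK(G)\ge\frac{\alpha^2}{8\|\tilde V\|_\infty^2}=:6\gamma .
\]
By \eqref{eq:unif} and the bound on $h$, there is $\eta>0$, depending only on
$\delta,A_0,\sigma_0$, such that whenever $w\le\eta$,
\begin{equation}\label{eq:two}
\int\cE\,dG\ge\alpha\ \Rightarrow\ \cL(G)\ge h+5\gamma,
\qquad
\cK(G)\le\eta^2/\sigma_0^2\ \Rightarrow\ \cL(G)\le h+\gamma .
\end{equation}
For the raw data, (R5) gives $\E w^2\le Ck^{-1/2}$. Clipping changes $w$ by at
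most the root mean square displacement of the $\by_i$. This tends to zero in
$L^2$ as $M_0\to\infty$, at a rate depending only on $A_0$ and $\sigma_0$. So for
$C_0$ and $M_0$ large, both data sets satisfy $w\le\eta$ with probability at
least $0.9$. We work on this event. Claim (ii) follows from \eqref{eq:lik2} and
\eqref{eq:two}.

\emph{Step 3: prior mass near a colouring.} Let $f$ be given by
\eqref{eq:planted}, and let
\[
\mathcal U=\big\{F:\ \|F(t_v,\cdot)-f(t_v,\cdot)\|_{L^2(\rho)}\le\eta
\text{ for all }v\big\}.
\]
On each edge, $q$ is the mixture over $\rho$ of the Gaussian densities centred at
the values of $f$. By joint convexity of the Kullback--Leibler divergence,
$\cK(G_{F,\theta_0})\le\eta^2/\sigma_0^2$ for $F\in\mathcal U$.

The function $g_a-m_D$ is the orthogonal projection of $g_a$ onto $\cH_D$. Hence
$f-m_D$ has squared Cameron--Martin norm at most $TA^2/b$. Let $\zeta$ be the
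unconditioned process with covariance $K$, and let
$s_\eta=\Pr(\|\zeta\|_{L^2(\rho)}\le\eta)>0$. In law, $\zeta$ is the sum of
$r(t_v,\cdot)$ and an independent process. So (R2) gives
\[
\Pi(\mathcal U)\ge e^{-TA^2/(2b)}s_\eta^{\,T}\ge e^{-\gamma N}
\]
for $C_0$ large, because $N=5Tk/2$. By \eqref{eq:two}, the integral in
\eqref{eq:lik2} at $\theta_0$ is at least $e^{-N(h+2\gamma)}$, while the paths
that are not good contribute at most $e^{-N(h+5\gamma)}$. This proves (i).
\end{proof}

\subsection*{Proof of Proposition \ref{prop:hard}}

Given a graph with $T$ vertices, take $l=T$, $k=\lfloor\Delta_l/5\rfloor$ and the
triple of Lemma \ref{lem:triple}(i). Here $b=1$. If $C$ is large, Lemma
\ref{lem:gap} applies with constants that do not depend on $l$, and $N$ is
polynomial in $T$. We show that each task solves the problem in (R1). We may
assume that $T$ is large. Note that $|m_D|\le\|f_0\|_K$. The constant $M$ is
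chosen last, larger than $A_0$, $M_0$ and the number $Y$ below.

\paragraph{Tasks (a) and (b).}
Run the sampler on the clipped data for (a), and on the raw data for (b). Given
its output $\bpsi$, draw $x\sim\rho$. Draw $\xi=(F(t_v,x))_v$ from its explicit
Gaussian law given $(\by,\bpsi)$, and round $\xi$. Accept the graph if the
fraction of monochromatic edges is less than $\epsilon_0$.

A far graph is never accepted. Suppose that the graph is 3-colourable. The raw
data are then model data by \eqref{eq:planted}, so the guarantee on the sampler
applies in both cases. With an exact draw of $\bpsi$, the path $F$ would follow
its posterior law, and would be good with probability at least
$0.9(1-e^{-3\gamma N})\ge0.8$. With the sampler, it is good with probability at
least $0.3$. For a good path, \eqref{eq:round} and Jensen's inequality bound the
expected monochromatic fraction by $\sqrt\alpha=\epsilon_0/2$. By Markov's
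inequality, the graph is accepted with probability at least $0.15$.

\paragraph{Task (c).}
The density $q$ is the Gaussian convolution of a law on $[-A_0,A_0]^2$ that we
can simulate. So $H$ can be estimated within $\gamma/4$ by Monte Carlo. By Lemma
\ref{lem:gap}, the value of $\ell(\theta_0)$ within $\gamma$ on the clipped data
then decides between the two kinds of graphs. The same is true of
$\max_\Theta\ell$.

\paragraph{Task (d).}
We recover $\max_\Theta\ell$ from maximizers for enlarged data sets. For the
clipped data, Jensen's inequality gives, for every $\theta$,
\begin{equation}\label{eq:large}
-C_1/\sigma^2\le\ell(\theta)+\log(2\pi\sigma^2)\le0,
\qquad C_1=(M_0+\|f_0\|_K)^2+1 .
\end{equation}
Fix integers $\bar v\ge\max(2\sigma_0^2,8C_1/\gamma)$ and
$Y\ge\|f_0\|_K+\sqrt{\bar v+2}$. Add $j$ individuals, each with the single
observation $Y$ at a new time of its own. The load does not increase, and the
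log-likelihood becomes $N\ell+j\Gamma$, where
\[
\Gamma(\theta)=\log\int\varphi_{\sqrt{\sigma^2+C_D(x,x)}}\big(Y-m_D(x)\big)\,
\mathcal N(\mu,\Omega)(dx).
\]
On $\Theta$, the integrand lies between two positive constants and is Lipschitz
in $\sigma^2$, uniformly in $D$. Hence $\Gamma$ is bounded and uniformly
continuous, uniformly in $D$, and it can be evaluated by Monte Carlo. Since
$(Y-m_D)^2\ge\bar v+2$ and $C_D(x,x)\le1$, we also have
$\partial\Gamma/\partial\sigma^2\ge1/(2(\bar v+1)^2)$.

Let $\hat\theta_j$ be any maximizer of $N\ell+j\Gamma$ on $\Theta$, and let
$\Psi_j$ be the maximum. By \eqref{eq:large}, $\ell$ is bounded on $\Theta$. So
there is an integer constant $\Lambda$ such that, for $n=\Lambda N$, the noise
variance of $\hat\theta_n$ satisfies $\hat\sigma_n^2\ge\bar v/2$; otherwise,
raising it to $\bar v$ would increase $\ell+\Lambda\Gamma$. By
\eqref{eq:large}, $\ell(\hat\theta_n)$ is then within $\gamma/4$ of
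$-\log(2\pi\hat\sigma_n^2)$. Optimality gives
$\Gamma(\hat\theta_{j-1})\le\Psi_j-\Psi_{j-1}\le\Gamma(\hat\theta_j)$. Summing
over $j$, we obtain
\[
\max_\Theta\ell=\frac{\Psi_0}N=\ell(\hat\theta_n)
+\frac1N\sum_{j=1}^n\big(\Gamma(\hat\theta_n)-\Gamma(\hat\theta_j)\big)+O(1/N).
\]
Call the algorithm for $j=1,\dots,n$. With probability tending to one, the last
call succeeds and the fraction of failed calls is negligible. As $\Gamma$ is
bounded and uniformly continuous, the formula yields $\max_\Theta\ell$ within
$\gamma$ when $c$ is small enough.

\paragraph{Finite precision.}
Polynomially many digits suffice in these reductions. The triples are explicit.
In Lemma \ref{lem:triple}(i), the bumps stay away from the faces of the cubes, so
approximate positions of the design points are enough to select the cubes. The
leading digits of the simulated variables can be generated with exponentially
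small error in total variation. By (R4), $K(D,D)^{-1}$ can be computed to any
polynomial number of digits in polynomial time. The functions $m_D$ and
$C_D(\cdot,x')$ have bounded RKHS norm, so they are H\"older continuous uniformly
in $D$. Conditioning on $(\by,\bpsi)$ only inverts a matrix whose eigenvalues are
at least $\sigma_0^2$. Truncating the inputs therefore changes the mean and the
covariance of $\xi$ by exponentially small amounts, and the two versions of $\xi$
can be coupled with exponentially small expected distance. Lastly, moving each
coordinate of $\xi$ by at most $\epsilon$ changes the rounded colouring with
probability at most $T\epsilon/\delta$. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:fixed}}

Take the $1$-triple of Lemma \ref{lem:triple} for $f_0=0$, and multiply it by a
rational $\delta>0$. The result is a $\delta$-triple. For small $\delta$, it
satisfies $|g_a|\le\|g_a\|_K\le\epsilon$. Apply Lemma \ref{lem:gap} with
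$A=A_0=\epsilon$ and a constant $k\ge C_0(1+\epsilon^2)$, and set $\Delta=5k$.
The proof of Proposition \ref{prop:hard} applies without change; the matrix
$K(D,D)$ is now fixed, so (R4) is not needed. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop:threshold}}

(i) For bounded data, $\Delta^*=O(\Delta)$. By Proposition \ref{prop:dep}(i),
$\beta\le1/4$ for $D_n^*$ when $n\ge C\Delta^{d/(2s)}$, and Proposition
\ref{prop:upper} applies. By the precision estimates above, each accept--reject
decision can be made from polynomially many digits, except with exponentially
small probability. The negative part is Proposition \ref{prop:hard} with
$f_0=0$.

(ii) For bounded data, $\Delta^*=O(N)$. For model data,
$z_i^{-1}\le\exp((\|\varepsilon_i\|+C)^2/2)$. With probability tending to one,
all the $\|\varepsilon_i\|$ are at most $R=2\sqrt{\log N}$. Moreover,
\[
\E\big[z_i^{-1}\mathbf 1\{\|\varepsilon_i\|\le R\}\big]\le C'R^Je^{CR}=N^{o(1)} .
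\]
By Markov's inequality, $\Delta^*\le\sum_iz_i^{-1}\le N^{1+o(1)}$ with
probability tending to one, uniformly in $f$. The stated design has
$\lambda_D=O(N^{-1-2s\epsilon/d})$, so $\beta\to0$ and Proposition
\ref{prop:upper} applies.

For the negative part, take $f_0=0$ and $t_v=v/T$. By (R4), $b\ge T^{-a}$ for some
constant $a$ and all large $T$. Take $k=T^{a'}$ for an integer $a'$, so that
$N=5T^{a'+1}/2$, and use the design $D_N$. Lemma \ref{lem:triple}(i) gives
\[
\frac{A^2}{bk}=O\big(T^{a+1}N^{-2s\epsilon/d}\big),
\]
which tends to zero if $a'$ is large. Thus Lemma \ref{lem:gap} applies, with $N$
polynomial in $T$. The reduction for tasks (a) and (b) did not otherwise use
$B=I$, and it concludes the proof. \hfill$\Box$

\end{document}
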